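# Reducing Feature Fetching in Distributed Training of Smooth GCNs with Node-wise Rotated Feature Partition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feature-only partition spreads the $d$ feature dimensions of each of $N$ nodes over $K$ workers. Gradients computed from local features are then biased, and the convergence theorem of Du et al. allows only $O(\sqrt T)$ of $T$ iterations to skip cross-worker feature fetching. We rotate each node's feature vector independently before splitting it, and replicate a few influential nodes. Our analysis covers graph convolutional networks (GCNs) with bounded weights, features and propagation row sums, with Lipschitz and smooth activation and loss, and with $d/K$ at least a constant multiple of $\log(NK)$. With high probability, the squared gradient bias falls from a constant to $O(K/d)$. This is optimal up to a logarithm among data-oblivious linear partitions with summed, bounded local estimates. With a variance-reduced correction, an $O(\epsilon)$-stationary point needs $O(\sqrt{K/d}\,\epsilon^{-3})$ fetching mini-batches, or $O((K/d)\epsilon^{-3})$ given one more Lipschitz derivative. The best earlier bound without caching is $O(\epsilon^{-3})$ when $N\ge\epsilon^{-2}$. On sufficiently large graphs, further smoothness, replication and local computation turn the factor into any fixed power of $K/d$.**

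## I. Introduction

Graph neural networks (GNNs) compute the embedding of a node from the features in its multi-hop neighborhood. On large graphs the feature matrix is often too big for one machine, even when the graph structure is not. **Feature-only partition** [2] therefore gives every worker the whole structure and $m=d/K$ columns of the feature matrix. Its main communication cost is fetching the missing columns.

Du et al. [1] asked how often this fetching is needed. They showed that training on local columns alone leaves a bias $\sigma_{bias}$. Their main result, Theorem 4 of [1], shows that periodic fetching restores convergence if each fetch-free interval is at most the squared gradient norm divided by $\sigma_{bias}$.

We start from three observations. (1) This interval shrinks to zero during training, so almost every iteration fetches. (2) Variance reduction lowers the number of fetching iterations from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$, and the known ways to go further need a local gradient close to the true one. (3) Local gradients are inaccurate because a worker misses the *same* directions at every node.

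The last observation suggests changing the partition. For smooth GCNs with bounded norms and $m\gtrsim\log(NK)$ (Assumptions 1–3), we make the following contributions.

▷ We introduce a node-wise rotated partition. A worker still stores $m$ numbers per node, plus a small set of replicated nodes. With high probability, the squared bias is $O(1/m)$ at all admissible weights. No data-oblivious linear partition with summed, bounded local estimates improves this by more than a logarithm.

▷ We prove convergence with a fetching interval that stays fixed throughout training. For constant mini-batch size and $N\ge\epsilon^{-2}$, the number of fetches improves on the best earlier cache-free bound by a factor $\sqrt m$. With one more Lipschitz derivative, the factor is $m$ in that range and of order at least $\sqrt m$ at every accuracy.

▷ With higher smoothness, we extrapolate in the number of workers and obtain a factor $m^r$ for any fixed $r$. This needs extra local computation. It applies above an accuracy threshold that tends to zero as the graph grows, given a small fraction of extra memory.

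## II. Motivations and Related Works

### A. Graph Neural Networks

Let $X\in\mathbb R^{N\times d}$ have rows $x_v$, and let $P$ be the propagation matrix. An $L$-layer GCN and its loss are
$$H^{(0)}=X,\qquad H^{(l)}=\sigma\big(PH^{(l-1)}w^{(l)}\big),\qquad \mathcal L(w)=\frac1N\sum_v\ell_v(w),\tag{1}$$
where $\ell_v(w)=\phi_v(h_v^{(L)})$. The vector $w$ collects all $p$ parameters. Norms of parameter matrices are Frobenius norms.

### B. Distributed GNN Training

A mini-batch consists of $b$ training nodes and their $L$-hop subgraphs. It is a *fetching* mini-batch if complete features are assembled for it. As in [1], fetched features are discarded after use, and gradient synchronization is not charged.

*1) Training with a Common Column Partition:* Two problems limit the existing guarantees.

**Problem 1: Almost all iterations fetch.** Theorem 4 of [1] assumes an $L_f$-smooth loss and bounded variance. It requires the $\lambda$-th fetch-free interval to satisfy
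$$\tau_\lambda\le(1-\eta L_f)\,E\|\nabla\mathcal L(w_{t_\lambda})\|^2/\sigma_{bias},\tag{2}$$
and concludes that $\sum_{t\le T}E\|\nabla\mathcal L(w_t)\|^2=O(\sqrt T)$. Summing (2) gives $\sum_\lambda\tau_\lambda=O(\sqrt T/\sigma_{bias})$. The guarantee for gradient norm $\epsilon$ is therefore $O(\epsilon^{-4})$ fetching iterations.

General optimization methods do better. Recursive gradient estimators [3]–[5] need $O(\min\{\epsilon^{-3},\sqrt N\epsilon^{-2}\})$ samples, which is optimal for black-box gradient access [4]–[6]. Chayti and Karimireddy [7] use a cheap proxy loss. If the difference between the true and proxy sample gradients has noise level $\rho$ and Lipschitz constant $\delta$, their count of true gradients has leading term $\rho\delta\epsilon^{-3}$. Proxies and oracles of mixed fidelity are also studied in [8], [9]. These bounds take the quality of the proxy as given.

**Problem 2: A common partition admits no good proxy.** Take $P=I$ and $\ell_v(w)=1-\cos\langle w,x_v\rangle$. Let $e_1,e_2$ be coordinates held by different workers, and put $x_v=(s_ve_1+s'_ve_2)/\sqrt2$ with random signs $s_v,s'_v$. At $w=(e_1+e_2)/\sqrt2$,
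$$\langle w,\nabla\ell_v(w)\rangle=\tfrac12(1+s_vs'_v)\sin1 .$$
Each worker's data has the same law when $s'_v\equiv s_v$ as when $s'_v\equiv-s_v$. Thus every sum of worker-local estimates has error at least $\frac12\sin1$ on some input, however large $d$ is. With independent signs, the $s_vs'_v$ term is orthogonal to every such sum, and it is absent at $w=0$. Hence $\rho$ and $\delta$ are also bounded below by constants.

Other approaches exchange partial activations [2] or compressed embeddings [10] in every round. Grappa [11] exchanges only gradients between periodic repartitionings, but it partitions the graph structure.

*2) Training with a Node-wise Rotated Partition:* Suppose $\sum_u|P_{vu}|\le B_p$. Define a row-stochastic matrix $Q$ by $Q_{vu}=|P_{vu}|/B_p$ for $u\ne v$, with the remaining mass on the diagonal. The *influence* of node $u$ is $\pi_u=\frac1N\sum_v(Q^L)_{vu}$.

Fix a threshold $\pi_*$ and call $u$ a *hub* if $\pi_u>\pi_*$. There are at most $1/\pi_*$ hubs, and every worker stores them in full.

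For every other node $u$, draw an independent Haar-random orthonormal basis of $\mathbb R^d$. Worker $k$ stores the $k$-th block of $m$ coordinates of $x_u$ in this basis. The bases are shared randomness and are not charged to storage. Fetching still recovers $x_u$ exactly.

For a divisor $J$ of $d$, cut each basis into $J$ consecutive equal blocks, with projections $\Pi_{u,1},\dots,\Pi_{u,J}$. Set
$$\tilde x_u^{k}=J\,\Pi_{u,k}x_u\quad(\tilde x_u^k=x_u\text{ for hubs}),\tag{3}$$
and let $\tilde X^k$ have these rows. When $K$ divides $J$, each $\tilde X^k$ is available at a single worker.

The ingredients have precedents. An independent projection per sample is used for covariance estimation in [12]. Disjoint rescaled random blocks appear in permutation compressors [13] and independent subnet training [14]. Removing bias by degrading the data further and extrapolating is the idea of SIMEX [15] and Richardson-SGD [16]. Our contribution is to show that one fixed partition gives an accurate proxy for a deep GCN at all admissible weights, with a nearly matching lower bound.

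## III. Impact of Feature Fetching

Fix a failure probability $\gamma\in(0,1/2)$.

**Assumption 1** (Smoothness). *For an integer $s\ge2$, the functions $\sigma$ and $\phi_v$ and their derivatives up to order $s-1$ are $S_0$-Lipschitz.*

**Assumption 2** (Bounded Norms). *For all $v$, $\|x_v\|^2\le B_x$ and $\sum_u|P_{vu}|\le B_p$. Training takes place on $\mathcal W=\{w:\|w^{(l)}\|^2\le B_w\text{ for all }l\}$.*

**Assumption 3** (Partition Size). *We have $K\ge2$, and $m=d/K$ is an integer with $m\ge C_0\ln(NK/\gamma)$, where $C_0$ is a large constant depending only on $s$. The threshold satisfies $\pi_*\le1/(m\ln(3d/\gamma))$.*

For $s=2$, Assumptions 1 and 2 are the conditions under which [1] bounds $\sigma_{bias}$, except that we measure rows of $P$ in $\ell_1$. They are stronger than the hypothesis of Theorem 4 of [1]. Cross-entropy with tanh, GELU or SiLU satisfies Assumption 1 for every $s$. The largest allowed threshold gives at most $m\ln(3d/\gamma)$ hubs on any graph.

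Throughout, $C$ denotes constants depending only on $L,s,S_0,B_x,B_w,B_p$ and the norms of the layer vectors $\sigma(0)$. They do not depend on $N$, $d$ or $K$.

### A. The Case without Cross-worker Feature Fetching

Fix a smooth $\varphi$ equal to $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$, and let $\chi(y)=y\,\varphi(\|y\|^2/(B_xB_w))$. Write $\ell_v(w;X')$ for the loss on features $X'$ when every row of $X'w^{(1)}$ passes through $\chi$ before aggregation. For the true features, $\chi$ has no effect on a neighborhood of $\mathcal W$. The local losses are
$$\tilde\ell_v^{[J]}(w)=\frac1J\sum_{k=1}^J\ell_v(w;\tilde X^k),\qquad\tilde\ell_v=\tilde\ell_v^{[K]}.\tag{4}$$

The true loss corresponds to $J=1$. When $r!$ divides $m$, which zero-padding can arrange, we extrapolate to $J=1$:
$$\hat\ell_v=\sum_{j=1}^r\lambda_j\tilde\ell_v^{[jK]},\qquad\lambda_j=\prod_{1\le i\le r,\ i\ne j}\frac{iK-1}{(i-j)K}.\tag{5}$$
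Let $\tilde{\mathcal L}$ and $\hat{\mathcal L}$ be the averages over $v$. Their gradients need only gradient synchronization. Finally, put
$$\zeta^2=K^2\pi_*\big(p\ln(1/\pi_*)+\ln(1/\gamma)\big).$$

**Theorem 1** (Bias without Feature Fetching). *Under Assumptions 1–3, each of the following holds with probability at least $1-\gamma$ over the partition.*

*(i) $\sup_{\mathcal W}\|\nabla\tilde{\mathcal L}-\nabla\mathcal L\|^2\le CK/d$.*

*(ii) If $s\ge r+1$ and $r!$ divides $m$, then $\sup_{\mathcal W}\|\nabla\hat{\mathcal L}-\nabla\mathcal L\|^2\le C\big((K/d)^r+\zeta^2\big)$.*

*Proof.* Part (i) follows from Lemma 2 and Jensen's inequality. Part (ii) follows from Lemma 3(i)–(ii). □

On a large graph we may take $\pi_*=K/(\alpha N)$. The hubs then add at most a fraction $\alpha$ to each worker's storage, and $\zeta^2=\tilde O(K^3p/(\alpha N))$.

*1) Upper Bounds on the Residual:* Call a random function $f_\xi$ *$(\rho,\delta)$-regular* if, for all $w,w'\in\mathcal W$,
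$$E\|\nabla f_\xi(w)\|^2\le\rho^2,\qquad E\|\nabla f_\xi(w)-\nabla f_\xi(w')\|^2\le\delta^2\|w-w'\|^2 .$$
In regularity statements, $v$ is a uniformly random node.

**Lemma 2** (Upper Bound on the Residual). *Under Assumptions 1–3, the following holds with probability at least $1-\gamma$. Both $\ell_v$ and $\tilde\ell_v$ are $(C,C)$-regular, and $\ell_v-\tilde\ell_v$ is $(Cm^{-1/2},C)$-regular. If $s\ge3$, this residual is $(Cm^{-1/2},Cm^{-1/2})$-regular.*

**Lemma 3** (Extrapolation). *Under Assumptions 1–3, let $s\ge r+1$ and let $r!$ divide $m$. Let $\bar\ell_v$ and $\bar{\mathcal L}$ be the means of $\hat\ell_v$ and $\hat{\mathcal L}$ over the random bases.*

*(i) On $\mathcal W$, $\|\nabla\bar\ell_v-\nabla\ell_v\|\le Cm^{-r/2}$ for every $v$.*

*(ii) With probability at least $1-\gamma$, $\hat\ell_v$ is $(C,C)$-regular and $\sup_{\mathcal W}\|\nabla\hat{\mathcal L}-\nabla\bar{\mathcal L}\|\le C\zeta$.*

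*(iii) Let $s\ge r+2$ and $M=m^r$, and let $\hat\ell_v^{(1)},\dots,\hat\ell_v^{(M)}$ use fresh independent bases. Then $\ell_v-\frac1M\sum_i\hat\ell_v^{(i)}$ is $(Cm^{-r/2},Cm^{-r/2})$-regular.*

The appendix contains all deferred proofs.

**Discussion.** Lemma 2 of [1] controls the bias by the Frobenius norm of the feature error, which stays large under our partition too. However, the network sees this error only through $w^{(1)}$, and the errors of the $K$ workers sum to zero. The relevant quantity is therefore an operator norm. Independent rotations make it small by spreading the error over all $d$ directions.

*2) Lower Bound on the Gradient Error:* Consider any scheme of the following form.

- Worker $k$ stores $\Pi_{v,k}x_v$ for orthogonal projections of rank at most $m$.
- A set $I$ of at most $n$ nodes is fetched in full. The projections and $I$ may be random, but are chosen without looking at $X$ or $w$.
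- The estimate is $g=\sum_kg_k$ with $\|g_k\|\le\Gamma$. Each $g_k$ is any measurable function of $w$, the scheme's randomness, worker $k$'s storage and the fetched features.

**Lemma 4** (Lower Bound on the Gradient Error). *Let $K\ge2$, $\Gamma\ge1$, $\iota=\ln(NKd\Gamma)$, $m\ge22\iota$ and $0\le n\le N/2$. There is a one-layer GCN with $P=I$, satisfying Assumption 1 with $s=2$ and $S_0=1$, with the following property. For every such scheme, some unit vector $w$ and some features with $\|x_v\|\le4$ give*
$$E\|g-\nabla\mathcal L(w)\|^2\ge\frac{c}{(n+1)\,m\,\iota},$$
*where $c>0$ is absolute.*

**Discussion.** For $n=0$, Theorem 1(i) is therefore tight up to the factor $\iota$. For $n\ge1$, add the mean of $n$ sampled residual gradients to $\nabla\tilde{\mathcal L}$. On the event of Lemma 2, the mean squared error is at most $C/(nm)$, which again matches. The hard graph has no hubs when $\pi_*\ge1/N$.

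### B. The Case with Cross-worker Feature Fetching

We use fetched features only to estimate the residual. Let $f_{1,\xi}$ be a local loss and $f_{2,\xi}$ a correction, chosen as in Table I.

TABLE I: The Three Cases

| Case | Condition | $f_{1,\xi}$ | $f_{2,\xi}$ | $\rho$ | $\delta$ | $N_*$ |
|---|---|---|---|---|---|---|
| (a) | $s\ge2$ | $\tilde\ell_v$ | $\ell_v-\tilde\ell_v$ | $m^{-1/2}$ | $1$ | $N$ |
| (b) | $s\ge3$ | $\tilde\ell_v$ | $\ell_v-\tilde\ell_v$ | $m^{-1/2}$ | $m^{-1/2}$ | $N$ |
| (c) | $s\ge r+2$, $r!$ divides $m$, $\epsilon\ge\zeta$ | $\hat\ell_v$ | as in Lemma 3(iii) | $m^{-r/2}$ | $m^{-r/2}$ | $\infty$ |

In case (c), the worker that fetched a subgraph simulates the fresh partitions itself. Write $f_i=Ef_{i,\xi}$. We refresh an estimate $g^{(1)}$ of $\nabla f_1$ at every step and an estimate $g^{(2)}$ of $\nabla f_2$ every $\tau$ steps, and update
$$w_{t+1}=\mathrm{Proj}_{\mathcal W}\big(w_t-\eta(g^{(1)}+g^{(2)})\big).\tag{6}$$

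Let $\mathcal S(w)$ be the distance from $-\nabla\mathcal L(w)$ to the normal cone of $\mathcal W$ at $w$. In the interior of $\mathcal W$ it equals $\|\nabla\mathcal L(w)\|$. Define
$$\Phi(\rho,\delta)=\frac{\delta}{\epsilon^2}\Big(1+\frac{\min\{\rho/\epsilon,\sqrt{N_*}\}}{b}\Big).$$

**Theorem 5** (Convergence of Periodic Feature Fetching). *Under Assumptions 1–3, fix a case of Table I. With probability at least $1-\gamma$ over the partition, the following holds for every $b\ge1$ and every $\epsilon\in(0,1]$ allowed in that case. Alg. 1 returns $w_{out}$ with*
$$E\,\mathcal S(w_{out})^2\le C\epsilon^2 .$$
*It processes at most $C\Phi(1,1)$ mini-batches. The number $\Lambda$ of fetching mini-batches is zero if $\epsilon\ge\rho$, and otherwise satisfies*
$$\Lambda\le C\,\Phi(\rho,\delta)\le2C\rho\delta\,\epsilon^{-3}.\tag{7}$$

*Proof sketch.* Over one interval, $\nabla f_2$ drifts by at most $C\delta$ times the distance travelled. Both this drift and the sampling error of its estimate can be charged to the decrease of the loss. Appendix F gives the full proof.

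**Remark 1** The quantity $\Phi(1,1)$ is the guarantee of [4], [5] when every mini-batch fetches. Theorem 5 keeps this total up to a constant while reducing the number that fetch.

**Remark 2** Cases (a) and (b) have no error floor. One partition serves all accuracies, and the interval does not depend on the current gradient norm.

## IV. Feature Communication Plan

Both estimates use the recursive estimator of [3], [4], which we call a *tracker*. Using a slowly refreshed correction follows [7].

Tracker $i$ is called at successive points $\bar w_0,\bar w_1,\dots$. On calls $0,q_i,2q_i,\dots$ it restarts and returns the mean of $n_i$ fresh sample gradients of $f_i$. If $n_i=N_*$, it instead computes $\nabla f_i$ exactly by a full pass. On any other call $j$, it adds to its previous output the mean of $\nabla f_{i,\xi}(\bar w_j)-\nabla f_{i,\xi}(\bar w_{j-1})$ over $b$ fresh samples.

Let $C_1\ge1$ bound the constants of Lemmas 2 and 3 and the smoothness constant of $\mathcal L$ on $\mathcal W$. With $(\rho_1,\delta_1)=(1,1)$ and $(\rho_2,\delta_2)=(\rho,\delta)$, set
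$$n_i=\min\{N_*,\lceil\rho_i^2/\epsilon^2\rceil\},\qquad q_i=\lceil n_i/b\rceil,\qquad A_i=C_1\delta_i\sqrt{1+q_i/b},$$
$$\eta=\frac1{8A_1},\qquad\tau=\Big\lfloor\frac{A_1}{A_2}\Big\rfloor\ge1,\qquad T=\Big\lceil\frac{A_1}{\epsilon^2}\Big\rceil.\tag{8}$$

**Algorithm 1** Distributed GCN Training with Node-wise Rotated Partition

INPUT: Partitioned features, $w_0\in\mathcal W$, accuracy $\epsilon$, mini-batch size $b$
OUTPUT: Model parameters $w_{out}$

1. Compute (8) and set $g^{(2)}=0$.
2. For $t=0,\dots,T-1$:
   - Call tracker 1 at $w_t$ to obtain $g^{(1)}$. All workers process the same sampled nodes, each on its local features.
   - If $\epsilon<\rho$ and $\tau$ divides $t$, fetch features and call tracker 2 at $w_t$ to obtain $g^{(2)}$.
   - Update the model by (6).
3. Return a uniformly random element of $w_1,\dots,w_T$.

**Remark 3** The interval $\tau$ does not depend on $C_1$, so it requires no estimated problem constant. If $N_*^{-1/2}\le\epsilon\le\rho/b$, then $\tau=\Theta(1/(\rho\delta))$, which is $\Theta(d/K)$ in case (b). If the subgraphs of a mini-batch contain at most $\bar B$ nodes, case (b) then transfers $O(\bar BK/(b\epsilon^3))$ feature values in total. This bound does not grow with $d$.

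## V. Performance Comparison

Table II compares the guarantees at constant mini-batch size, with constants omitted.

TABLE II: Fetching Mini-batches Needed for Stationarity $O(\epsilon)$

| Method | Upper bound | No fetching when |
|---|---|---|
| Du et al. [1] | $\epsilon^{-4}$ | $\epsilon^2\ge\sigma_{bias}$ |
| SPIDER, PAGE [4], [5] | $\min\{\epsilon^{-3},\sqrt N\epsilon^{-2}\}$ | – |
| AuxMVR [7], common partition | $\epsilon^{-3}$ | – |
| Theorem 5(a) | $\min\{m^{-1/2}\epsilon^{-3},\sqrt N\epsilon^{-2}\}$ | $\epsilon^2\ge1/m$ |
| Theorem 5(b) | $\min\{m^{-1}\epsilon^{-3},\sqrt{N/m}\,\epsilon^{-2}\}$ | $\epsilon^2\ge1/m$ |
| Theorem 5(c), for $\epsilon\ge\zeta$ | $m^{-r}\epsilon^{-3}$ | $\epsilon^2\ge m^{-r}$ |

The black-box lower bounds do not apply here, because they give no access to the local losses.

The savings cost computation. Every sampled node is processed by all $K$ workers, and applying a dense rotation takes $O(d^2)$ operations. Case (c) also simulates $m^r$ partitions per fetched sample.

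The results have further limits. The constants can grow exponentially with depth, and ReLU is not covered. Lemma 4 concerns one gradient evaluation, so we do not claim that the total in (7) is optimal. We do not compare with methods that cache fetched subgraphs, and we report no experiments.

## VI. Conclusion

For smooth GCNs with bounded norms and $d/K\gtrsim\log(NK)$, the choice of feature partition determines the bias of local gradients. Node-wise rotation reduces the squared bias to $O(K/d)$ and permits a fixed fetching interval. In the ranges of Table II, it lowers the number of fetches by a power of $d/K$.

## Appendix

We treat $\sigma$ and $\phi_v$ as smooth. Mollification preserves the bounds in Assumption 1, and the deterministic gradient and Lipschitz estimates below pass to the limit.

### A. Derivatives of the Network

Write $w=(W,\theta)$ with $W=w^{(1)}$, so that $\ell_v(w;X')=F_v(X'W,\theta)$. For a direction $a=(Y,\alpha)$ in the argument of $F_v$, let $\|a\|_{v,q}$ be the $L^q$ norm of $u\mapsto\|Y_u\|+\|\alpha\|$ under the distribution $(Q^L)_{v\cdot}$.

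**Lemma 6.** *Let $1\le j\le s$ and $q_i\in[1,\infty]$ with $\sum_i1/q_i\le1$. At every point whose $\theta$ obeys the weight bounds,*
$$|D^jF_v[a_1,\dots,a_j]|\le C\prod_i\|a_i\|_{v,q_i}.$$

*Proof.* Define $\|a\|_{v,q,l}$ using $Q^l$ in place of $Q^L$. Say that a family of vector-valued maps $(G_v)$ has *level $l$* if $\|G_v\|\le C$ and it obeys all the stated derivative bounds in these norms. The clipped rows have level $0$, because $\chi$ and its derivatives up to order $s$ are bounded independently of the dimension.

Aggregation $G_v\mapsto\sum_uP_{vu}G_u$ raises the level by one. Indeed, $|P_{vu}|\le B_pQ_{vu}$, and Hölder's inequality gives
$$\sum_uQ_{vu}\prod_i\|a_i\|_{u,q_i,l}\le\prod_i\|a_i\|_{v,q_i,l+1}.$$

Multiplication by a weight matrix in $\theta$ preserves the level, by the product rule and $\|\alpha_i\|\le\|a_i\|_{v,q_i,l}$.

Composition with $\sigma$ also preserves it. The chain rule gives a sum over partitions of $\{1,\dots,j\}$, and each block inherits the condition on the exponents. The entrywise map satisfies $\|D^i\sigma[y_1,\dots,y_i]\|\le S_0\prod\|y_k\|$. The same chain rule handles the final composition with $\phi_v$. □

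### B. The Random Partition

Let $J\in\{K,2K,\dots,sK\}$ divide $d$. Put $e_u^k=\tilde x_u^k-x_u$. Let $\nu_u=\max_kJ\|\Pi_{u,k}x_u\|^2$, with $\nu_u=\|x_u\|^2$ for hubs. Orthogonality of the blocks and Cauchy–Schwarz give, for every matrix $A$,
$$\sum_ke_u^k=0,\qquad\frac1J\sum_k\tilde x_u^k\tilde x_u^{k\top}\preceq\nu_uI,\qquad\frac1J\sum_k\|A^\top\tilde x_u^k\|\le\|A\|\|x_u\|.\tag{9}$$

We use two published inequalities.

- [17, Lemma 2.2]: For a rank-$j$ projection $\Pi$, a uniform unit vector $y$ and $t>1$, we have $\Pr(\|\Pi y\|^2\ge tj/d)\le\exp(-j(t-1-\ln t)/2)$.
- A consequence of [18, Theorem 1.1]: Let $M_u$ be independent positive semidefinite $d\times d$ matrices with $\|M_u\|_{op}\le R$. Then $\Pr(\|\sum M_u\|_{op}\ge t)\le de^{-t/R}$ for $t\ge e^2\|\sum EM_u\|_{op}$.

**Lemma 7.** *(i) $E\nu_u^2\le C$.*

*(ii) For $2\le q\le s$, $(E\|A^\top e_u^k\|^q)^{1/q}\le C\|A\|/\sqrt m$.*

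*(iii) With probability at least $1-2\gamma/3$, we have $\nu_u\le2B_x$ for all $u$ and all these $J$, and for $J=K$,*
$$\sum_u\pi_u\frac1K\sum_ke_u^ke_u^{k\top}\preceq\frac CmI.\tag{10}$$

*Proof.* The first inequality gives $\Pr(\nu_u>2B_x)\le Je^{-m/(7s)}$. Also $\nu_u\le JB_x$ always. Assumption 3 now yields (i), and shows that all $\nu_u\le2B_x$ except with probability $\gamma/3$.

For (ii), take a non-hub $x=x_u\ne0$. Invariance under rotations fixing $x$ gives
$$e_u^k=(J\beta-1)x+J\sqrt{\beta(1-\beta)}\,\|x\|\,y .$$
Here $y$ is uniform on the unit sphere of $x^\perp$ and independent of $\beta$. We can write $\beta=Z'/Z$, where $Z$ is a sum of $d$ squared standard Gaussians and $Z'$ is the sum of the first $d/J$. The ratio $\beta$ is independent of $Z$, so
$$\|J\beta-1\|_{L^q}=\frac{\|JZ'-Z\|_{L^q}}{\|Z\|_{L^q}}\le\frac{C\sqrt{Jd}}{d}.$$
In particular $\|J\sqrt\beta\|_{L^q}\le C\sqrt J$. Writing a Gaussian vector in $x^\perp$ as its independent length times $y$ gives $(E\|A^\top y\|^q)^{1/q}\le C\|A\|/\sqrt d$. Since $J/d\le s/m$, (ii) follows.

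For (10), let $M_u=\pi_u\mathbf 1\{\nu_u\le2B_x\}\frac1K\sum_ke_u^ke_u^{k\top}$. It vanishes for hubs, and (9) gives $\|M_u\|_{op}\le2B_x\pi_*$. Part (ii) gives $\|\sum EM_u\|_{op}\le C/m$. Except with probability $\gamma/3$, the sum therefore has norm at most $C/m+2B_x\pi_*\ln(3d/\gamma)\le C/m$. □

### C. Proof of Lemma 2

For a parameter vector $c=(A,\alpha)$, write $c^0=(XA,\alpha)$ and $c^k=(\tilde X^kA,\alpha)$. Then $\ell_v(w)=F_v(w^0)$ and $\tilde\ell_v^{[J]}(w)=\frac1J\sum_kF_v(w^k)$. Put $V_v=1+\sum_u(Q^L)_{vu}\nu_u$. By (9) and Assumption 2,
$$\frac1J\sum_kc^k=c^0,\qquad\frac1J\sum_k\|c^k\|_{v,2}^2\le2V_v\|c\|^2,\qquad\|c^0\|_{v,\infty}\le C\|c\|.\tag{11}$$
Lemma 6 bounds the gradient and Hessian of $\ell_v$ by $C$ on $\mathcal W$, and gives
$$\|\nabla\tilde\ell_v^{[J]}\|+\|\nabla^2\tilde\ell_v^{[J]}\|_{op}\le CV_v.\tag{12}$$

Work on the event of Lemma 7(iii), with $J=K$. There $V_v\le C$, which proves the $(C,C)$-regularity claims and the Lipschitz bound $C$ for the residual. Define $\mathcal E_v(c)^2=\frac1K\sum_k\|c^k-c^0\|_{v,2}^2$. By (10), simultaneously for all $c$,
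$$\frac1N\sum_v\mathcal E_v(c)^2\le\frac Cm\|c\|^2.\tag{13}$$

Let $R_v=\ell_v-\tilde\ell_v$ and $\|c\|=1$. The first identity in (11) gives
$$DR_v(w)[c]=\frac1K\sum_k\big(DF_v(w^0)-DF_v(w^k)\big)[c^k].$$
Apply Lemma 6 with exponents $(2,2)$ along each segment, followed by Cauchy–Schwarz and (11). This gives $\|\nabla R_v(w)\|\le C\mathcal E_v(w)$. By (13), the mean square is at most $C/m$.

If $s\ge3$, the same identity gives, for any direction $h$,
$$D^2R_v(w)[c,h]=\frac1K\sum_k\Big\{\big(D^2F_v(w^0)-D^2F_v(w^k)\big)[c^k,h^0]+D^2F_v(w^k)[c^k,h^0-h^k]\Big\}.$$
In the first term, use exponents $(2,2,\infty)$ for $w^0-w^k$, $c^k$ and $h^0$. In the second, use $(2,2)$. Taking the supremum over $c$,
$$\|\nabla^2R_v(w)h\|\le C\big(\mathcal E_v(w)\|h\|+\mathcal E_v(h)\big).$$
By (13), its mean square over $v$ is at most $C\|h\|^2/m$. Integrating along the segment from $w$ to $w'$ and applying Jensen's inequality completes the proof. □

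### D. Proof of Lemma 3

The $\lambda_j$ are Lagrange weights: $\sum_j\lambda_jG(jK)=G(1)$ for every polynomial $G$ of degree below $r$. Also $|\lambda_j|\le\binom rj$.

*Polynomial moments.* Let $y_1,\dots,y_d$ be the projections of a non-hub $x_u$ onto its individual basis vectors. They are exchangeable, and $\tilde x_u^1=J\sum_{i\le d/J}y_i$. Expand $E(\tilde x_u^1)^{\otimes n}$ and group the index tuples by their pattern of equalities. A pattern with $j\le n$ distinct indices contributes a tensor independent of $J$, multiplied by
$$J^n\,(d/J)(d/J-1)\cdots(d/J-j+1).$$
This is a polynomial in $J$ of degree at most $n$. Different nodes are independent. Hence every polynomial of degree below $r$ in $\tilde X^1$ has a mean that is a polynomial in $J$ of degree below $r$. The formula also holds at $J=1$, where $\tilde X^1=X$.

*Part (i).* Let $i\in\{1,2\}$ with $r+i\le s$, and take unit directions $c_1,\dots,c_i$. Put $\xi_0=w^1-w^0$, $\xi_j=c_j^1-c_j^0$ and
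$$\psi(t)=D^iF_v(w^0+t\xi_0)[c_1^0+t\xi_1,\dots,c_i^0+t\xi_i].$$
The blocks are identically distributed, so $E\psi(1)=E\,D^i\tilde\ell_v^{[J]}(w)[c_1,\dots,c_i]$.

The Taylor sum $\sum_{j<r}\psi^{(j)}(0)/j!$ is a polynomial of degree below $r$ in $\tilde X^1-X$, with coefficients independent of $J$. The weights $\lambda_j$ therefore turn its mean into exactly $\psi(0)=D^i\ell_v(w)[c_1,\dots,c_i]$.

Each term of $\psi^{(r)}(t)$ is a derivative of $F_v$ of order at most $r+i$. Exactly $r$ of its arguments are among the $\xi_j$, and the others have the form $c_j^0+t\xi_j$. Apply Lemma 6 with all exponents $r+i$, then Hölder's inequality and Lemma 7(ii). The mean Taylor remainder is at most $Cm^{-r/2}$. Thus
$$\|D^i(\bar\ell_v-\ell_v)\|_{op}\le Cm^{-r/2}\quad\text{on }\mathcal W,\tag{14}$$
and $i=1$ gives (i).

*Part (iii).* Given $v$, the function has mean $\ell_v-\bar\ell_v$, which is controlled by (14) with $i=1,2$. By (12) and Lemma 7(i), the variances of its gradient and of its gradient difference are at most $C/M$ and $C\|w-w'\|^2/M$. Since $M=m^r$, (iii) follows.

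*Part (ii).* Regularity follows from (12) on the event of Lemma 7(iii). Fix $w$ and a unit $c$, and let $\Psi=D\hat{\mathcal L}(w)[c]$. We always have $\|c^k\|_{v,\infty}\le CK$.

Replacing the basis of node $u$ changes only row $u$ of $w^k$ and $c^k$. Apply Lemma 6 with exponents $(1,\infty)$ to the change in $w^k$, and with exponent $1$ to the change in $c^k$. By the last inequality of (9), $\Psi$ changes by at most $c_u=CK\pi_u$.

Over non-hubs, $\sum\pi_u^2\le\pi_*$. McDiarmid's inequality [19] gives
$$\Pr(|\Psi-E\Psi|>t)\le2\exp\Big(-\frac{2t^2}{\sum_uc_u^2}\Big)\le2\exp\Big(-\frac{t^2}{CK^2\pi_*}\Big).$$

The same estimates show that $\nabla\hat{\mathcal L}$ and its mean are always $CK$-Lipschitz. Take a $\sqrt{\pi_*}$-net of $\mathcal W$ and a $\frac12$-net of the unit sphere, of sizes at most $(C/\sqrt{\pi_*})^p$ and $5^p$. A union bound gives the uniform estimate $C\zeta$, except with probability $\gamma/3$. □

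### E. Proof of Lemma 4

We use an oscillating perturbation, as in lower bounds for deconvolution [20]. Let $\omega^2=1728\,m\iota$, so that $1\le\omega\le9m$. Take one hidden unit, $\phi_v(h)=h$ and $\sigma(z)=(1-\cos\omega z)/\omega^2$. Both $\sigma$ and $\sigma'$ are $1$-Lipschitz.

Draw a uniformly random orthonormal pair $(w,e)$. By [17] with $t=3/2$, the event
$$\|\Pi_{v,k}w\|^2\le\frac{3m}{2d}\le\frac34\quad\text{for all }v,k$$
has probability at least $1-NK\exp(-m/22)\ge\frac12$. Condition on $(w,e)$ and on the scheme's randomness within this event.

*The features.* Under $\mu_0$, let $x'=e+\vartheta w+\xi$, with independent $\vartheta\sim\mathcal N(0,1/m)$ and $\xi\sim\mathcal N(0,I/d)$. Put $z=\langle w,x'\rangle$. For $|t|\le1$, let $\mu_t$ have density $1+t\sin\omega z$ relative to $\mu_0$. Under $\mu_t$, the rows of $X$ are independent copies of $x=x'\mathbf 1\{\|x'\|\le4\}$. By Gaussian concentration, truncation has probability at most $3\exp(-m/2)$ under $\mu_0$, and at most twice that under $\mu_t$.

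*A single worker's view.* Let $\Pi=\Pi_{v,k}$ and $\kappa=\|\Pi w\|^2$. Under $\mu_0$,
$$\mathrm{Var}(z\mid\Pi x')=\min_{y\in\mathrm{range}\,\Pi}\Big\{\frac{\|w-y\|^2}{d}+\frac{(1-\langle y,w\rangle)^2}{m}\Big\}.$$
Put $\varrho=\|y-\Pi w\|$. Then $\|w-y\|\ge\varrho$ and $1-\langle y,w\rangle\ge\frac14-\varrho\sqrt\kappa$. If $\varrho\sqrt\kappa\le\frac18$, the second term is at least $1/(64m)$. Otherwise the first is at least $1/(96m)$.

The conditional law is Gaussian, so
$$|E_0[\sin\omega z\mid\Pi x']|\le\exp(-\omega^2/(192m))=\exp(-9\iota).$$
Including truncation, the laws of $\Pi x$ under $\mu_t$ and $\mu_0$ are within total variation $10\exp(-9\iota)$. Given the fetched rows $X_I$, the mean of $\langle e,g\rangle$ therefore differs between $\mu_t$ and $\mu_0$ by at most
$$\beta_0=20K\Gamma N\exp(-9\iota).$$

*The true gradient.* We have $\langle e,\nabla\ell_v(w)\rangle=\omega^{-1}\sin(\omega\langle w,x_v\rangle)\langle e,x_v\rangle$. Its mean is affine in $t$, with slope
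$$\nu=\omega^{-1}E_0\big[\sin^2(\omega z)\langle e,x'\rangle\mathbf 1\{\|x'\|\le4\}\big].$$
Under $\mu_0$, $\langle e,x'\rangle$ is independent of $z$, with mean $1$ and second moment at most $2$. Also $E_0\sin^2\omega z\ge0.49$. By Cauchy–Schwarz, the indicator changes the expectation by at most $\sqrt6\exp(-m/4)$. Hence $\nu\ge1/(4\omega)$.

*The two-point argument.* Put $\nu'=(1-|I|/N)\nu\ge1/(8\omega)$. We have shown that some function $\Xi$, not depending on $t$, satisfies
$$\big|E_t[\langle e,g-\nabla\mathcal L(w)\rangle\mid X_I]-\Xi(X_I)+t\nu'\big|\le\beta_0 .$$
Let $a=1/(4\sqrt{n+1})$. Since $a\nu'\ge1/(288m\sqrt N)$ and $NKd\Gamma\ge4$, we have $\beta_0\le a\nu'/2$. For every value of $X_I$, one of the choices $t=\pm a$ therefore gives a conditional mean error of magnitude at least $a\nu'/2$.

Each of the two laws of $X_I$ has $\chi^2$-divergence at most $(1+a^2)^n-1<0.07$ from the law under $\mu_0$. Their total variation distance is thus below $\frac12$. By conditional Jensen, the two mean squared errors sum to at least $(a\nu')^2/8$.

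The joint law of $(w,e,t,X)$, with a uniform sign for $t$, does not depend on the scheme's randomness. Averaging gives a fixed pair $(w,X)$ with the claimed error. □

### F. Proof of Theorem 5

Fix a partition for which Lemma 2 holds, or Lemma 3(ii) in case (c). Then $f_{i,\xi}$ is $(C_1\rho_i,C_1\delta_i)$-regular. In cases (a) and (b), $f_1+f_2=\mathcal L$. In case (c), $f_1+f_2-\mathcal L=\hat{\mathcal L}-\bar{\mathcal L}$. In all cases,
$$\|\nabla f_1+\nabla f_2-\nabla\mathcal L\|\le C_1\epsilon\quad\text{on }\mathcal W.\tag{15}$$

Let $g_t$ be the sum $g^{(1)}+g^{(2)}$ used at step $t$. Put $e_t=g_t-\nabla\mathcal L(w_t)$ and $d_t=w_{t+1}-w_t$, and let $D=\sum_{t<T}E\|d_t\|^2$.

*Estimation error.* Between restarts, a tracker's error is a martingale. At call $j$, the mean squared error of tracker $i$ is therefore at most
$$C_1^2\epsilon^2+\frac{C_1^2\delta_i^2}{b}\sum_{j'}E\|\bar w_{j'}-\bar w_{j'-1}\|^2,$$
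where $j'\le j$ runs over the calls after the last restart. Each increment appears in at most $q_i$ such sums.

We split $e_t$ into four parts and sum their mean squares over $t$.

- Tracker 1 contributes at most $TC_1^2\epsilon^2+C_1^2q_1D/b$.
- Each increment of tracker 2 is a sum of $\tau$ steps, and each output is used at most $\tau$ times. It contributes at most $TC_1^2\epsilon^2+\tau^2C_1^2\delta^2q_2D/b$.
- The drift of $\nabla f_2$ since the last call contributes at most $\tau^2C_1^2\delta^2D$.
- The mismatch (15) contributes at most $TC_1^2\epsilon^2$.

If $\epsilon\ge\rho$, the second and third parts are replaced by $-\nabla f_2(w_t)$, whose norm is at most $C_1\epsilon$. In either situation, $\tau A_2\le A_1$ gives
$$\sum_{t<T}E\|e_t\|^2\le12TC_1^2\epsilon^2+8A_1^2D=12TC_1^2\epsilon^2+\frac{D}{8\eta^2}.\tag{16}$$

*Descent.* The projection gives $\langle g_t,d_t\rangle\le-\|d_t\|^2/\eta$. Smoothness, $C_1\le1/(8\eta)$ and Young's inequality yield
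$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac7{16\eta}\|d_t\|^2+\frac\eta2\|e_t\|^2.$$
Let $\Delta=\mathcal L(w_0)-\min_{\mathcal W}\mathcal L$. It is at most $C$, because both $\mathcal W$ and the gradient on it are bounded. Summing and inserting (16),
$$\frac{3D}{8\eta}\le\Delta+6\eta TC_1^2\epsilon^2 .$$
Since $\eta T\ge1/(8\epsilon^2)$, we obtain $D/(\eta^2T)\le C\epsilon^2$. By (16), also $\frac1T\sum_tE\|e_t\|^2\le C\epsilon^2$.

The vector $-g_t-d_t/\eta$ lies in the normal cone at $w_{t+1}$. Hence
$$\mathcal S(w_{t+1})\le\|e_t\|+\frac9{8\eta}\|d_t\|.$$
Squaring and averaging proves $E\,\mathcal S(w_{out})^2\le C\epsilon^2$.

*Counting mini-batches.* Since $\tau\ge A_1/(2A_2)$, tracker $i$ is called $j_i\le1+2A_i/\epsilon^2$ times. A restart uses $q_i$ mini-batches and occurs once in $q_i$ calls. The tracker thus uses at most $2j_i+q_i$ mini-batches.

A tracker that is used has $\epsilon\le\rho_i\le\delta_i\le1$. With $y_i=\min\{\rho_i/\epsilon,\sqrt{N_*}\}$, we get
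$$1\le y_i\le\delta_i/\epsilon^2,\qquad q_i\le1+2y_i^2/b,\qquad A_i\le C\delta_i(1+y_i/b).$$
Therefore $2j_i+q_i\le C\Phi(\rho_i,\delta_i)$. Only tracker 2 fetches, and $\Phi(\rho,\delta)\le\Phi(1,1)$. The last inequality in (7) follows from $\rho/\epsilon>1$ and $b\ge1$. □
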